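# A Short Proof of the Nikolov–Singh Theorem on Maximizing Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

Nikolov and Singh showed that a geometric concave program estimates, within a factor of $r^r/r!$, the largest principal minor of a positive semidefinite matrix over the bases of a rank $r$ partition matroid, and that randomized rounding achieves this factor in expectation. Their analysis rests on stable polynomials and Gurvits's capacity inequality. We give a short proof of the full theorem, with the same constant, by real linear algebra. We view the expected value of the rounding as a symmetric multilinear form in the sampling distributions. After rescaling, its arguments can be merged into their average, one at a time, without increasing its value. Once all arguments are equal, the form is $r!/r^r$ times the objective of the program. A single quadratic inequality, which we prove in full, gives both the merging step and the concavity of the program.

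## 1 Introduction

We study how to choose a principal submatrix of large determinant when the number of indices taken from each of several groups is prescribed. The input is a real positive semidefinite (PSD) matrix $L$ indexed by a set $U$ of size $n$, a partition $U=P_1\cup\dots\cup P_k$, and integers $1\le b_i\le |P_i|$. A *basis* is a set with exactly $b_i$ elements in each $P_i$. We write $\mathcal B$ for the family of bases and $r=\sum_i b_i$ for their size. The *maximum determinant problem under partition constraints* asks for
$$\mathrm{OPT}=\max_{B\in\mathcal B}\det(L_{B,B}).$$

The problem includes finding the most likely outcome of a determinantal point process subject to quotas [KT12], maximum entropy sampling of Gaussian variables [Lee98], and finding a largest simplex [Nik15]. Already for $k=1$ it is NP-hard to approximate within $c^r$, for some constant $c>1$ [ÇM13].

### 1.1 Results and Techniques

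We reprove the main theorem of Nikolov and Singh [NS16], for their own relaxation, which we recall in Section 2.1. It is a max-min program whose objective is log-concave in the outer variables and log-convex in the logarithms of the inner ones. They call such a program *geometric concave*.

**Theorem 1.1** *The maximum determinant problem under partition constraints has a geometric concave relaxation whose value $\mathrm{REL}$ satisfies*
$$\mathrm{OPT}\le \mathrm{REL}\le \frac{r^r}{r!}\,\mathrm{OPT}.$$
*For rational $L$, a randomized polynomial time algorithm outputs a basis $B$ with $E[\det(L_{B,B})]\ge \frac{r!}{r^r}\mathrm{OPT}$.*

**Techniques.** The proof in [NS16] identifies the expected value of the rounding with a coefficient of an auxiliary polynomial. It shows that this polynomial is stable, computes its capacity by symmetrization, and invokes Gurvits's theorem [Gur08]. That theorem in turn needs the closure of stability under differentiation and specialization, and a univariate estimate that loses $((m-1)/m)^{m-1}$ in degree $m$. Concavity of the program is imported separately. When the rank of $L$ exceeds $r$, the argument is repeated with symmetric functions of eigenvalues.

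We work directly with the expected Gram determinant $D(p_1,\dots,p_r)$ of $r$ independent samples with distributions $p_1,\dots,p_r$. The proof has two steps.

1. The form $D$ satisfies a reverse Cauchy–Schwarz inequality in any two arguments (Lemma 2.2).
2. Therefore some rescaled average $w=\frac1r\sum_j t_jp_j$, with $\prod_j t_j=1$, has $D(w,\dots,w)\le D(p_1,\dots,p_r)$ (Lemma 2.4, for positive $p_j$). Each $t_j$ is found by solving one linear equation.

No constants need to be tracked: $r^{-r}$ comes from the average, and $r!$ counts the orderings of a set. Concavity also follows from the first step, and all ranks of $L$ are handled together. Stable polynomials, complex zeros, the univariate estimate and symmetric functions of eigenvalues all drop out. The bound on the integrality gap uses nothing deeper than the spectral theorem. For the running time we use the ellipsoid method, as [NS16] does.

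### 1.2 More Related Work

The relaxation and the rounding are those of [NS16], and both steps of our analysis have close predecessors. Lemma 2.2 is a case of Alexandrov's inequality for mixed discriminants [Ale38]. We prove it by the eigenvalue argument of Shenfeld and van Handel [SvH19]; see also [CKMS19]. The same computation underlies Oppenheim's trickle-down theorem [Opp18] and its application to log-concave polynomials [ALOV19].

Lemma 2.4 is a form of Gurvits's inequality, and treating one argument at a time is his idea [Gur08]; see [LS10] for an exposition. In his work on mixed volumes he also observed that Alexandrov–Fenchel inequalities can replace real-rootedness [Gur09]. Our contribution is to recast his induction as a lossless averaging procedure, and to run it on a form from which every part of Theorem 1.1 can be read off directly.

The extensions of [NS16] to other constraints in [AO17, SV17, AOV18, Lad26] use more general capacity inequalities. Bansal and Xu [BX26] and Sun and Vondrák [SuV26] recently gave algorithms for partition constraints that find an $e^{O(r)}$-approximate basis, rather than one that is good only in expectation. Bansal, Li, Singh and Xu [BLSX26] gave a deterministic algorithm for all matroids. Their analysis is elementary and avoids capacity inequalities, but its factor is about $e^{14r}$ when $L$ has rank $r$, so it does not yield Theorem 1.1.

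## 2 A Simple Case: $b_i=1$

We begin with the case where one element is chosen from each part. Only Section 2.3 uses this restriction, and Section 3 removes it with one application of the AM–GM inequality.

Write $L_{e,e'}=v_e^Tv_{e'}$ for real vectors $v_e$. For $x,y\in\mathbb R^U$, we denote coordinates by $x_e$ or $x(e)$, the coordinatewise product by $xy$, and $\prod_{e\in S}x_e$ by $x^S$. The indicator vector of $S$ is $1_S$, and $\mathbf 1=1_U$. A vector is *positive* if all its coordinates are.

### 2.1 Geometric Concave Program

Let $P(\mathcal B)=\{x\in[0,1]^U:\sum_{e\in P_i}x_e=b_i\ \forall i\}$, and let $Q(\mathcal B)$ be the set of positive $y$ with $y^B=1$ for all $B\in\mathcal B$. The relaxation is
$$\mathrm{REL}=\sup_{x\in P(\mathcal B)}\ \inf_{y\in Q(\mathcal B)}f(x,y),\qquad f(x,y)=\sum_{|S|=r}x^Sy^S\det(L_{S,S}).\tag{1}$$
In [NS16] the same $f$ is written as the $r$-th elementary symmetric function of the eigenvalues of $\sum_e x_ey_ev_ev_e^T$. If $L$ has rank less than $r$, then $f=0$ and $\mathrm{OPT}=0$, so we assume that the rank is at least $r$.

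**Lemma 2.1** *We have $\mathrm{OPT}\le\mathrm{REL}$. In the variables $\log y_e$, the function $\log f$ is convex and the constraints of $Q(\mathcal B)$ are linear.*

**Proof:** If $B\in\mathcal B$ and $y\in Q(\mathcal B)$, then $f(1_B,y)=\det(L_{B,B})$. In the variables $\log y_e$, the function $f$ is a nonnegative combination of exponentials of linear functions, so it is log-convex by Hölder's inequality. The constraints read $\sum_{e\in B}\log y_e=0$. $\square$

Concavity in $x$ is proved in Corollary 2.3.

### 2.2 Mixed Gram Determinants

For $u_1,\dots,u_r\in\mathbb R^U$ define
$$D(u_1,\dots,u_r)=\sum_{e_1,\dots,e_r\in U}u_1(e_1)\cdots u_r(e_r)\,\det\big(L_{e_i,e_j}\big)_{i,j=1}^r .$$
Each determinant is the squared volume of the parallelepiped spanned by $v_{e_1},\dots,v_{e_r}$. Hence $D$ is symmetric and multilinear, and it is monotone on nonnegative vectors. By the rank assumption, it is positive on positive vectors.

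We write $u[m]$ for $m$ copies of the argument $u$. Tuples with a repeated element contribute zero to $D$, and a set of size $r$ has $r!$ orderings, so
$$D\big((xy)[r]\big)=r!\,f(x,y).\tag{2}$$

**Lemma 2.2** *Let $r\ge2$ and let $L$ be PSD, of any rank. Fix positive vectors $z_3,\dots,z_r$ and put $H(u,w)=D(u,w,z_3,\dots,z_r)$. For every $u\in\mathbb R^U$ and every positive $w$,*
$$H(u,u)\,H(w,w)\le H(u,w)^2 .$$

**Proof:** We use induction on $r$. We may assume that $n\ge r$, since otherwise $D=0$, and by continuity that $L$ is positive definite.

It suffices to find a linear hyperplane on which the quadratic form of $H$ is nonpositive. Indeed, $H(w,w)>0$, so $w$ lies outside that hyperplane and the line $\{u+sw:s\in\mathbb R\}$ meets it. The quadratic $s\mapsto H(u+sw,u+sw)$ then has a real root, so its discriminant is nonnegative, as claimed.

For $r=2$, expanding the $2\times2$ determinants gives
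$$H(u,u)=\Big(\sum_e u_e\|v_e\|^2\Big)^2-\Big\|\sum_e u_ev_ev_e^T\Big\|_F^2 ,$$
where $\|\cdot\|_F$ is the Frobenius norm. We take the hyperplane on which the first term vanishes.

Let $r\ge3$. Multiplying each $v_e$ by $\sqrt{z_3(e)}$ and dividing coordinate $e$ of every argument by $z_3(e)$ leaves $D$ unchanged, so we may assume $z_3=\mathbf 1$. Define
$$\pi_e=H(1_e,\mathbf 1),\qquad (Tu)_e=\frac{H(1_e,u)}{\pi_e},\qquad \langle u,u'\rangle=\sum_e\pi_eu_eu'_e .$$
Since $H(1_e,1_{e'})$ is positive for $e\ne e'$ and zero for $e=e'$, the number $(Tu)_e$ is an average, with positive weights, of the other coordinates of $u$. Thus $T\mathbf 1=\mathbf 1$. Looking at a coordinate of largest absolute value shows that any eigenvector with eigenvalue $\lambda\ge1$ is constant. Also $\langle u,Tu'\rangle=H(u,u')$, so $T$ is self-adjoint for this inner product.

Volume is base times height. Hence $D(1_e,\cdot,\dots,\cdot)$ is $\|v_e\|^2$ times the $(r-1)$-linear form defined by the projections of the vectors onto $v_e^\perp$. The induction hypothesis for that form gives
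$$D(1_e,u,u,z_4,\dots,z_r)\le\frac{D(1_e,u,\mathbf 1,z_4,\dots,z_r)^2}{D(1_e,\mathbf 1,\mathbf 1,z_4,\dots,z_r)}=\pi_e\,(Tu)_e^2 .$$
Summing over $e$ yields $\langle u,Tu\rangle\le\langle Tu,Tu\rangle$ for all $u$, so every eigenvalue of $T$ satisfies $\lambda\le\lambda^2$. On the invariant hyperplane $\langle u,\mathbf 1\rangle=0$ all eigenvalues are less than $1$, and hence at most $0$. By the spectral theorem, $H(u,u)=\langle u,Tu\rangle\le0$ on this hyperplane. $\square$

**Corollary 2.3** *Let $1\le m\le r$, let $u,w,z_{m+1},\dots,z_r$ be positive, and put $a_j=D(u[j],w[m-j],z_{m+1},\dots,z_r)$. Then*
$$a_m/a_0\le(a_1/a_0)^m.\tag{3}$$
*Consequently $f(x,y)^{1/r}$ and $\log f(x,y)$ are concave in $x\ge0$.*

**Proof:** Lemma 2.2 gives $a_{j-1}a_{j+1}\le a_j^2$. So the ratios $a_{j+1}/a_j$ are nonincreasing, and multiplying them gives (3). For $m=r$, inequality (3) and its equality case $w=u$ say that
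$$D(u[r])^{1/r}=\min_{w>0}\frac{D(u,w[r-1])}{D(w[r])^{1-1/r}} .$$
A minimum of linear functions of $u$ is concave. By (2) and continuity, $f^{1/r}$ is concave in $x\ge 0$, and therefore so is its logarithm. $\square$

### 2.3 Rounding Algorithm

Suppose that all $b_i=1$, and let $x\in P(\mathcal B)$. The vector $p_j=x1_{P_j}$ is a probability distribution on $P_j$. The algorithm draws one element from each $p_j$, independently, and outputs the resulting basis $B$. By the definition of $D$,
$$E[\det(L_{B,B})]=D(p_1,\dots,p_r).\tag{4}$$
By (2), the objective of the program is a multiple of $D$ at $r$ equal arguments. The next lemma makes the arguments equal.

**Lemma 2.4** *For any positive vectors $q_1,\dots,q_r$ there are $t_1,\dots,t_r>0$ with $\prod_jt_j=1$ such that $w=\frac1r\sum_jt_jq_j$ satisfies*
$$D(w[r])\le D(q_1,\dots,q_r).$$

**Proof:** We choose the numbers in order, starting with $t_1=1$, and normalize them at the end. Write
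$$w_m=\frac{t_1q_1+\dots+t_mq_m}{m},\qquad \Phi_m=D(w_m[m],q_{m+1},\dots,q_r).$$
For $m\ge2$, consider the linear function $\ell(u)=D(u,w_{m-1}[m-1],q_{m+1},\dots,q_r)$, and choose $t_m>0$ so that
$$\ell(t_mq_m)=\ell(w_{m-1}).\tag{5}$$
Since $w_m$ is a convex combination of $t_mq_m$ and $w_{m-1}$, we also have $\ell(w_m)=\ell(w_{m-1})$. In Corollary 2.3, with $u=w_m$, $w=w_{m-1}$ and $z_j=q_j$, this says that $a_1=a_0$. Hence $a_m\le a_0$, that is,
$$\Phi_m\le \ell(w_{m-1})=t_m\,\ell(q_m)=t_m\Phi_{m-1}.$$
It follows that $D(w_r[r])\le t_1\cdots t_r\,D(q_1,\dots,q_r)$. Both sides are homogeneous of degree $r$ in $t$, so we may rescale $t$ to have product $1$. $\square$

**Lemma 2.5** *If all $b_i=1$, then for every $x\in P(\mathcal B)$,*
$$E[\det(L_{B,B})]\ge\frac{r!}{r^r}\inf_{y\in Q(\mathcal B)}f(x,y).$$

**Proof:** Let $\eta>0$ and apply Lemma 2.4 to $q_j=p_j+\eta\mathbf 1$. Set $y_e=t_j$ for $e\in P_j$. Then $y\in Q(\mathcal B)$ and $xy/r\le w$ coordinatewise. By (2) and monotonicity,
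$$\frac{r!}{r^r}f(x,y)=D\big((xy/r)[r]\big)\le D(w[r])\le D(p_1+\eta\mathbf 1,\dots,p_r+\eta\mathbf 1).\tag{6}$$
Bound $f(x,y)$ below by its infimum, let $\eta\to0$, and use (4). $\square$

## 3 General Bounds

For arbitrary $b_i$, split $\{1,\dots,r\}$ into sets $J_1,\dots,J_k$ with $|J_i|=b_i$. Given $x\in P(\mathcal B)$, let $p_j=x1_{P_i}/b_i$ for $j\in J_i$. The algorithm again draws one element from each $p_j$, independently. If the elements are distinct, they form the output basis $B$. Otherwise we output an arbitrary basis. Tuples with a repetition contribute zero to $D$, so
$$E[\det(L_{B,B})]\ge D(p_1,\dots,p_r).\tag{7}$$

**Lemma 3.1** *The conclusion of Lemma 2.5 holds for all $b_1,\dots,b_k$.*

**Proof:** Apply Lemma 2.4 to $q_j=p_j+\eta\mathbf 1$ as before. For $e\in P_i$, let $y_e$ be the geometric mean of the numbers $t_j$, $j\in J_i$. Every $S\in\mathcal B$ has $y^S=\prod_jt_j=1$, so $y\in Q(\mathcal B)$. By AM–GM, for $e\in P_i$,
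$$r\,w_e\ge \frac{x_e}{b_i}\sum_{j\in J_i}t_j\ge x_ey_e .$$
So (6) still holds, and we finish in the same way, using (7). $\square$

The last lemma accounts for the fact that convex programs are solved only to finite precision. Its proof is in Appendix A.

**Lemma 3.2** *For rational $L$, one can compute in polynomial time a number between $\mathrm{OPT}$ and $\frac{r^r}{r!}\mathrm{OPT}$, and sample in polynomial time a basis of expected value at least $\frac{r!}{r^r}\mathrm{OPT}$.*

**Proof of Theorem 1.1:** By Lemma 2.1 and Corollary 2.3, program (1) is geometric concave and $\mathrm{OPT}\le\mathrm{REL}$. The expected value of a random basis is at most $\mathrm{OPT}$, so taking the supremum over $x$ in Lemma 3.1 gives $\frac{r!}{r^r}\mathrm{REL}\le\mathrm{OPT}$. Lemma 3.2 supplies the algorithm. $\square$

## 4 Conclusion

We derived the Nikolov–Singh theorem from one quadratic inequality and $r-1$ averaging steps. As in [NS16], the rounding guarantee holds at every feasible $x$, and in this form its constant is best possible. To see this, let each of $r\ge2$ parts be a copy of the standard basis of $\mathbb R^r$, with $b_i=1$, and let $x$ be a doubly stochastic matrix. The expected value of the rounding is the permanent of $x$. Each $y\in Q(\mathcal B)$ takes a single value $y_i$ on $P_i$, and $f(x,y)=\prod_j\sum_ix_{ij}y_i\ge\prod_iy_i=1$ by AM–GM. Lemma 2.5 therefore contains the van der Waerden bound $\operatorname{per}(x)\ge r!/r^r$, which is tight when all entries equal $1/r$.

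The averaging steps evaluate $D$ at distinct arguments, which includes computing permanents, so they serve only in the analysis. We do not know whether a deterministic method such as that of [BLSX26] can find a basis within the factor $r^r/r!$.

## A Omitted Proofs

We use the ellipsoid method in the following standard form ([GLS88, Section 4.3], applied to the epigraph). Let $\varphi$ be a continuous convex function on an explicitly given rational polytope, with $|\varphi|\le C$, and suppose an oracle evaluates $\varphi$ at rational points to any requested accuracy. Then a rational point of the polytope with value within $\epsilon$ of the minimum can be found in oracle time polynomial in the size of the polytope, $\log C$ and $\log(1/\epsilon)$.

**Proof of Lemma 3.2:** The case $r=1$ is solved by inspection, so let $r\ge2$ and $c=r!/r^r\le\frac12$. Scale $L$ to be integral, so that $\mathrm{OPT}$ is an integer. Every $r\times r$ principal minor is at most $M=(\max_eL_{e,e})^r$. Put $\delta=n^{-r}/8$, let $\eta$ be the largest power of two not exceeding $\delta/(2rnM)$, and put $K=2/\eta$.

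*Bounding the inner variables.* The vectors $q_j=p_j+\eta\mathbf 1$ have entries in $[\eta,2]$. In the proof of Lemma 2.4, if $\tau$ is the mean of $t_1,\dots,t_{m-1}$, then $\tau q_m/K\le w_{m-1}\le K\tau q_m$. Equation (5) thus gives $\tau/K\le t_m\le K\tau$. By induction all $t_j$ lie in $[K^{-r},K^r]$ before normalization, and in $[K^{-2r},K^{2r}]$ after it. Let
$$Z=\Big\{z\in\mathbb R^k:\ \sum_ib_iz_i=0,\ \ |z_i|\le 2r\log_2K\ \ \forall i\Big\},\qquad g(x)=\min_{z\in Z}f(x,y(z)),$$
where $y(z)_e=\exp(z_i)$ for $e\in P_i$. Each $y(z)$ lies in $Q(\mathcal B)$, so $\max_xg(x)\ge\mathrm{OPT}$ as in Lemma 2.1. The vector $y$ built in Lemma 3.1 equals $y(z)$ for some $z\in Z$. Hence (6) and (7) show that the rounding $B$ of any $x\in P(\mathcal B)$ satisfies
$$c\,g(x)\le D(p_1,\dots,p_r)+\big((1+n\eta)^r-1\big)M\le E[\det(L_{B,B})]+\delta.\tag{8}$$

*Solving the program.* The number $f(x,y)$ is the coefficient of $s^r$ in $\det(I+s\,\mathrm{diag}(xy)L)$, so it can be evaluated in polynomial time. On $P(\mathcal B)\times Z$, the function $f(x,y(z))^{1/r}$ is continuous, concave in $x$, convex in $z$, and bounded by a number of polynomial bit length. The ellipsoid method on $Z$ therefore evaluates the continuous concave function $g^{1/r}$ to any polynomial number of bits. A second application, on $P(\mathcal B)$, finds a rational $\bar x$ with $g(\bar x)\ge\mathrm{OPT}-\delta$.

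*The estimate.* Evaluate $g(\bar x)$ within $\delta$. By (8), the result lies between $\mathrm{OPT}-2\delta$ and $(\mathrm{OPT}+2\delta)/c$. Both $\mathrm{OPT}$ and $\mathrm{OPT}/c$ are multiples of $1/r!$, and $2\delta/c\le 1/(4\,r!)$. Rounding to the nearest multiple of $1/r!$ gives a number in $[\mathrm{OPT},\mathrm{OPT}/c]$.

*The basis.* Round $\bar x$, independently draw a uniformly random basis, and output the better of the two. If $\mathrm{OPT}=0$ there is nothing to prove. Otherwise $\mathrm{OPT}\ge1$, and by (8) the rounding of $\bar x$ has expected value at least $(c-2\delta)\mathrm{OPT}$. The uniform basis is optimal with some probability $\rho\ge n^{-r}=8\delta$. So the expected value of the output, divided by $\mathrm{OPT}$, is at least
$$\rho+(1-\rho)(c-2\delta)\ \ge\ c+\rho/2-2\delta\ \ge\ c+2\delta .$$
Polynomially many fair coin flips simulate all the sampling within total variation distance $\delta$, which leaves an expected value of at least $c\,\mathrm{OPT}$. $\square$
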